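# How Rarely Can an Agent Probe? Limits of Missed Query Error Control

Claude

*Autonomous unpublished manuscript*

## Abstract

A remote agent pays for every look at the system it controls. Online conformal state probing (OCSP) keeps the missed query error (MQE), the fraction of outages that go unprobed, below a target $\alpha$, but gives no guarantee on the number of probes. One would expect slow dynamics and an accurate predictor to make probing rare. We show that they do not. For any irreducible $n$-state source sampled from continuous time, even the best predictor requires a probing rate of at least $(1-\alpha)\pi_{\min}/(2n+2)$, where $\pi_{\min}$ is the smallest stationary probability. For symmetric systems that hold their action between probes, the sharp floor is $(1-\alpha)/(n-1+\alpha)$. For ergodic Markov decision processes, we compute the exact limit of the optimal rate as the dynamics slow down. It is positive and independent of the predictor's calibration. Finally, OCSP can end up probing at every step when the optimal rate is of order $1/n$.

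## 1. Introduction

An agent that controls a distant device must decide when its estimate of the state is too stale to act on. Talli, Popovski and Simeone [1] measure the reliability of this decision by the MQE. Their OCSP policy, in the spirit of online conformal prediction [2], meets an MQE target without distributional assumptions. It reduces the probing rate only on a best-effort basis.

This leaves open how low the rate could be. Suppose that the state changes about once every $1/\varepsilon$ steps. A fixed budget of missed outages *per step* can then be met at probing rate $O(\varepsilon)$. Does MQE control also become cheap as $\varepsilon\to0$?

The closest optimality result is due to Kiyani et al. [3], who show that thresholding the probability that a query helps is optimal for a fixed population of instances. The cost of online calibration has also been studied for prediction sets [4, 5]. In these works the instances do not depend on earlier queries. A state probe, in contrast, prevents later outages and so changes the denominator of the MQE. Work on pull-based remote estimation captures this reset [6–8], but optimizes additive losses rather than the fraction of errors detected.

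In this work, we give what are, to our knowledge, the first speed-independent lower bounds on probing under an MQE constraint. A long interval between probes pays for its misses only if the outage probability rises sharply at its end, and a finite chain cannot produce such a late rise. After describing the model (Sec. 2), we turn this observation into floors valid at any speed (Sec. 3) and an exact formula for slow systems (Sec. 4). We then compare these limits with OCSP (Sec. 5).

Our main tool is a discrete-time, integrated counterpart of the steepest increase property of O'Cinneide and Yao [9, 10]. Its proof refines the time-splitting argument of Norris, Peres and Zhai [11].

## 2. System Model

We use the protocol of [1] on a Markov decision process (MDP) with $n\ge2$ states, finitely many actions, and transition matrices $M_a$. Write $M(x,B)=\sum_{y\in B}M(x,y)$. A utility $U$ defines an optimal action $a^*(s)$ and the regret $R(s,a)=U(s,a^*(s))-U(s,a)$. Given a tolerance $R_{\max}\ge0$, the *outage set* of action $a$ is
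$$B_a=\{s:R(s,a)>R_{\max}\}.$$
In particular, $s\notin B_{a^*(s)}$.

The state $s_0$ is probed, and probes are the agent's only observations. At each time $t\ge1$, the agent selects a candidate action $\hat a_t$ and a probing decision $P_t\in\{0,1\}$, using past observations and a private random seed. It executes $a_t=a^*(s_t)$ if it probes and $a_t=\hat a_t$ otherwise. In [1], the candidate is obtained from a belief $b_t$ as
$$\hat a_t\in\arg\min_a\sum_s b_t(s)R(s,a).\tag{1}$$
With the outage indicator $O_t=\mathbb 1[s_t\in B_{\hat a_t}]$, the MQE is $\sum_{t\le T}O_t(1-P_t)/\sum_{t\le T}O_t$.

Let $N$, $C$ and $K$ be the expected numbers of outages, detected outages ($O_tP_t=1$) and probes in steps $1,\dots,T$. Fix $\alpha\in(0,1)$. A policy is *admissible* if
$$(1-\alpha)N-C\le o(T),$$
and its *rate* is $\liminf_T K/T$. Admissibility is weaker than the MQE requirement of [1], and policies may know the true model. Our lower bounds therefore also apply to distribution-free policies.

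**Cycles.** Cut time at the probes, treating $T$ as a probing time. Nothing is observed within a cycle. Hence, given the seed and the past, its length $L$ and its candidate actions are determined at its start. Let $q(k)$ be the resulting outage probability at age $k$, and define
$$F(L)=\sum_{k=1}^Lq(k),\qquad D=(1-\alpha)F(L)-q(L).$$
We call $D$ the *deficit* of the cycle. Writing $\langle X\rangle$ for the expected sum of $X$ over cycles, we have
$$\langle L\rangle=T,\quad\langle1\rangle\le K+1,\quad\langle F(L)\rangle=N,\quad\langle q(L)\rangle\ge C.\tag{2}$$
Every admissible policy thus satisfies $\langle D\rangle\le o(T)$.

## 3. Probing Floors at Any Speed

**Growth of the outage probability.** We first bound how suddenly a transition probability can rise.

**Lemma 1 (Loop removal).** *Every $n\times n$ stochastic matrix $M$ satisfies, entrywise and for all $k\ge0$,*
$$(k+1)M^k\le n\,(I+M+\dots+M^k).$$

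*Proof.* Fix $x,y$. For the chain started at $x$, let $f_i(v)$ be the probability that the first visit to $v$ occurs at time $i\ge0$. Splitting at each time $j$, and then at the first visit to the state occupied at time $j$, gives
$$
\begin{aligned}
(k+1)M^k(x,y)&=\sum_{j=0}^k\sum_vM^j(x,v)M^{k-j}(v,y)\\
&=\sum_v\sum_{\ell=0}^kM^\ell(v,v)\sum_{i=0}^{k-\ell}f_i(v)M^{k-\ell-i}(v,y).
\end{aligned}
$$
The innermost sum is the probability of being at $y$ at time $k-\ell$, having visited $v$. It is at most $M^{k-\ell}(x,y)$. Finally, $\sum_vM^\ell(v,v)\le n$. ∎

A cyclic permutation with $k=n-1$ shows that the factor $n$ cannot be improved.

The first consequence holds for every MDP and predictor. At a probing time $t$, let $A_t$ be the largest $j$, not exceeding the time since the previous probe, such that $a_{t-j}=\dots=a_{t-1}=\hat a_t$. This is how long the candidate has been in force without a probe.

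**Proposition 1 (Detections come early).** *Every policy satisfies*
$$\mathbb E\sum_{t\le T}(A_t+1)O_tP_t\le nN.$$
*Hence, if $C\ge(1-\alpha)N>0$, then $C^{-1}\,\mathbb E\sum_{t\le T} A_tO_tP_t\le(n-1+\alpha)/(1-\alpha)$.*

*Proof.* Consider a cycle with final candidate $a$ and $A_t=A$. Apply Lemma 1 to $M_a$, starting from the law of the state at age $L-A$, and sum over $B_a$. This gives $(A+1)q(L)\le n\sum_{k=L-A}^Lq(k)\le nF(L)$, where $q(0)=0$. Sum over cycles using (2). ∎

**Symmetric systems.** The agent *holds its action* if, after probing $s$, its candidate is $a^*(s)$ throughout the cycle. We call the system *symmetric* if every $M_a$ is doubly stochastic and the profile
$$q(k)=M_{a^*(s)}^k(s,B_{a^*(s)})$$
is independent of $s$ and not identically zero. An example is tracking a random walk on a finite group under a translation-invariant utility.

**Proposition 2 (Sharp floor).** *In a symmetric system with held actions, every admissible policy has rate at least*
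$$\frac{1-\alpha}{n-1+\alpha}.\tag{3}$$
*For every $n$ and $\alpha$, some such system attains this rate.*

*Proof.* Fix $s$ and write $M=M_{a^*(s)}$. By the strong Markov property, $\sum_{j<J}M^j(x,s)\le\sum_{j<J}M^j(s,s)$ for every $x$. Summing over $x$ shows that the right side is at least $J/n$. Since $q(L+j)\ge M^j(s,s)q(L)$,
$$\sum_{j=0}^{J-1}q(L+j)\ge \frac Jn\,q(L).\tag{4}$$

We claim that any two lengths $L\le L'$ satisfy
$$(L'+1)q(L)+(L+1)q(L')\le n\,[F(L)+F(L')].\tag{5}$$
If $q(L')\ge q(L)$, the left side is at most $(L+1)q(L)+(L'+1)q(L')$, and Lemma 1 applies. Otherwise $J=L'-L\ge1$, and (4) yields
$$F(L')\ge F(L)+(J/n-1)q(L)+q(L').$$
The right side of (5) minus the left side is then at least
$$
\begin{aligned}
&2nF(L)-(n+L+1)q(L)-(L+1-n)q(L')\\
&\qquad\ge 2nF(L)-2\max(n,L+1)\,q(L).
\end{aligned}
$$
This is nonnegative by Lemma 1 and $F(L)\ge q(L)$, proving the claim.

Inequality (5) is symmetric in $L,L'$. Weight it by the expected numbers of cycles of lengths $L$ and $L'$, and sum over all ordered pairs. By (2),
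$$(T+\langle1\rangle)\,C\le n\langle1\rangle N.\tag{6}$$

Take a subsequence on which $K/T$ tends to the rate $r$ and $N/T$ converges. If the latter limit is positive, (6) and admissibility give $(1+r)(1-\alpha)\le nr$, which is (3).

Suppose instead that it is zero. The first age $k_0$ with $q(k_0)>0$ is at most $n-1$. By (4), cycles with $L\ge k_0$ have $F(L)\ge q(k_0)L/(nk_0)$, so they occupy $o(T)$ expected time. Thus $r\ge1/(n-1)$, which exceeds (3).

For attainment, let the state rotate as $s\mapsto s+1$ on $\mathbb Z_n$. Set $U(s,a)=1$ for $s=a$, $0$ for $s=a-1$, and $1/2$ otherwise, with $R_{\max}=1/2$. Then $B_a=\{a-1\}$. Use lengths $L=jn-1$, with i.i.d. positive integers $j$ of mean $1/(1-\alpha)$. A cycle has $j$ outages and detects one. The MQE therefore tends to $\alpha$, and the rate is (3). ∎

**Arbitrary sources and the best predictor.** We now drop symmetry and let the candidate change with age. Suppose that $M_a=e^G$ for every $a$, where $G$ is an irreducible generator with stationary law $\pi$, and that every $B_a$ is nonempty. Let the candidate minimize the true outage probability, so that after probing $s$,
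$$q_s(k)=\min_a e^{kG}(s,B_a).$$
This is rule (1) with the exact belief when the regret takes values in $\{0,1\}$.

**Proposition 3 (Floor for the best predictor).** *For every such source, every admissible probing policy has rate at least*
$$\frac{(1-\alpha)\,\pi_{\min}}{2(n+1)}.\tag{7}$$

*Proof.* We use Yao's theorem [10]: if $f$ is the density of the absorption time of a continuous-time chain with $n$ transient states, then $f(t)/t^{n-1}$ is nonincreasing for $t>0$. Apply it to the source killed at rate $\kappa$ on $B_a$, divide by $\kappa$, and let $\kappa\to0$. It follows that $e^{tG}(s,B_a)/t^{n-1}$ is nonincreasing, and so is its minimum over $a$. By the trapezoid inequality for the convex function $t^{n-1}$,
$$F(L)\ge q_s(L)\sum_{k=1}^L(k/L)^{n-1}\ge q_s(L)\Big(\frac Ln+\frac12\Big)\ge\frac{L+1}{n}\,q_s(L).$$

Set $H=\lceil2n/(1-\alpha)\rceil-2$. Let $Q>0$ be the maximum of $q_s(k)$ over all $s$ and $1\le k\le H$, attained at $(s^\circ,k^\circ)$. Cycles with $L>H$ have $q(L)\le(1-\alpha)F(L)/2$, and the others have $q(L)\le Q$. Admissibility gives
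$$\tfrac12(1-\alpha)N\le QK+o(T).\tag{8}$$

For $t\ge k^\circ$, let $E_t$ be the event that $s_{t-k^\circ}=s^\circ$ and that no probe occurs strictly between $t-k^\circ$ and $t$. The seed and the states up to time $t-k^\circ$ determine $E_t$ and, on $E_t$, also $\hat a_t$. Hence $\Pr(O_t=1)\ge Q\Pr(E_t)$. Each probe rules out at most $H-1$ of these events, so
$$N\ge Q\,[\pi_{\min}T-(H-1)K]-o(T).$$
Substitute this into (8), cancel $Q$, and use $(1-\alpha)(H-1)\le2n$. ∎

For $\alpha\ge1/2$ and $n\ge3$, the bound is tight up to an absolute constant. Let the source move from $s$ to $s+1$ on $\mathbb Z_n$ at rate $\varepsilon$, except that it leaves $0$ at rate $b\varepsilon$, with $b\ge1$. Then $\pi_{\min}=\pi_0$ can take any value in $(0,1/n]$. Take the outage sets $\{y\}$ for $y\ne-1$. For fixed $k$ and $\varepsilon\to0$, we have $q_0(k)\sim c(\varepsilon k)^{n-2}$, whereas $q_s(k)=O(\varepsilon^{n-1})$ for $s\ne0$.

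Wait $L=\lfloor(n-1)\alpha/(1-\alpha)\rfloor$ steps after seeing $0$, and $\Lambda$ steps otherwise. Since $\sum_{k<L}k^{n-2}<L^{n-1}/(n-1)$, cycles from $0$ have a negative deficit of order $\varepsilon^{n-2}$. The policy is therefore admissible for small $\varepsilon$. As $\varepsilon\to0$ and then $\Lambda\to\infty$, its rate tends to $\pi_0/L\le4(1-\alpha)\pi_{\min}/(n-1)$.

## 4. Optimal Probing in Slow Environments

**Setting.** We return to controlled dynamics, under two assumptions.

- **(A1)** $M_a=I+\varepsilon G_a$, where the generators $G_a$ have entries in $[-1,1]$ and share a strongly connected transition graph. The utility does not depend on $\varepsilon$, and every $B_a$ is nonempty.
- **(A2)** For some $\delta_0\in(0,1]$ independent of $\varepsilon$, the candidate is $a^*(s)$ at all ages $k\le\delta_0/\varepsilon$ after probing $s$. Later candidates are arbitrary.

When optimal actions are unique, (A2) holds for rule (1) with a belief propagated through *any* model $I+\varepsilon\tilde G_a$. Indeed, that belief gives mass $1-O(\varepsilon k)$ to $s$. Exact, overconfident and underconfident predictors are thus all covered.

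Let $\pi$ be the stationary law of the generator $G^*(s,\cdot)=G_{a^*(s)}(s,\cdot)$. Let $m_s\in\{1,\dots,n-1\}$ be the graph distance from $s$ to $B_{a^*(s)}$, and call $m=\min_sm_s$ the *margin*. The weight
$$w_s=G_{a^*(s)}^m(s,B_{a^*(s)})$$
is positive if $m_s=m$ and zero otherwise. With $L_0=(m+\alpha)/(1-\alpha)$, define
$$g(L)=(1-\alpha)\binom{L+1}{m+1}-\binom Lm=\frac{1-\alpha}{m+1}\binom Lm(L-L_0),$$
$$\varphi(x)=\inf_{L\in\{1,2,\dots\}}\frac{1+x\,g(L)}L,\qquad\psi=\sup_{x\ge0}\varphi(x).$$

**Proposition 4 (Exact slow limit).** *Under (A1) and (A2), the infimum $r^*(\varepsilon)$ of the rates of admissible probing policies satisfies*
$$\lim_{\varepsilon\to0}r^*(\varepsilon)=r_0:=\sup_{\lambda\ge0}\sum_s\pi_s\,\varphi(\lambda w_s).\tag{9}$$
*Moreover,*
$$\psi\,\frac{\sum_s\pi_sw_s}{\max_sw_s}\le r_0\le\psi\sum_{s:\,w_s>0}\pi_s,\qquad\frac1{L_0}\le\psi\le\frac1{\lfloor L_0\rfloor}.\tag{10}$$

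In particular, $r_0$ is positive and does not depend on the predictor. With equal weights and integer $L_0$, it equals $(1-\alpha)/(m+\alpha)$.

*Proof.* Throughout, $\varepsilon$ is small. The symbol $c$ denotes positive constants independent of $\varepsilon$, the policy and the cycle.

*Step 1: the deficit of a cycle starting at $s$.* For bounded $k$, the binomial expansion of $M_{a^*(s)}^k$ gives $q(k)=\varepsilon^m[w_s\binom km+O(\varepsilon)]$. Thus, for bounded $L$,
$$D=\varepsilon^m\,[w_sg(L)+O(\varepsilon)].\tag{11}$$

For long cycles, let $\gamma$ be the smallest positive entry of the $G_a$. Under any action sequence, following a shortest path shows that a given state at distance $i$ is occupied after $k\in[n,1/\varepsilon]$ steps with probability at least
$$\binom ki(\gamma\varepsilon)^i(1-\varepsilon)^k\ge\tfrac14(\gamma\varepsilon k/n)^i.$$
For $k\le\delta_0/\varepsilon$, use this with $i=m_s$. For larger $k$, apply it to the last $\lfloor\delta_0/\varepsilon\rfloor$ steps and any state in the current outage set. We obtain
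$$q(k)\ge c\min(\varepsilon k,1)^{m_s}\qquad(k\ge n).\tag{12}$$
Summing over $k\ge L/2$ gives $F(L)\ge cL\min(\varepsilon L,1)^{m_s}$ for $L\ge2n$.

If $L>\Lambda_0:=\lceil2n/(1-\alpha)\rceil$, then $q(L)\le(1-\alpha)F(L)/2$. This follows from Lemma 1 when $L\le\delta_0/\varepsilon$, and from $F(L)\ge c/\varepsilon$ otherwise. Therefore
$$D\ge cL\min(\varepsilon L,1)^{m_s}\qquad(L>\Lambda_0).\tag{13}$$

*Step 2: admissible policies cannot change the state frequencies.* Let $T_s$ be the expected time in cycles starting at $s$. Fix $\delta\in(0,\delta_0]$, and let $T'$ be the expected time in cycles longer than $\delta/\varepsilon$. By (11), (13) and $\langle D\rangle\le o(T)$,
$$c\,\delta^nT'\le O(\varepsilon^m)T+o(T).$$
In each remaining cycle, the action is held and the state stays put with probability at least $1-\delta$. For every $y$,
$$\varepsilon\sum_{t=0}^{T-1}\mathbb E\,G_{a_t}(s_t,y)=\Pr(s_T=y)-\Pr(s_0=y).$$
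It follows that
$$\Big|\sum_sT_sG^*(s,y)\Big|\le1/\varepsilon+2\delta T+2T'.$$
Divide by $T$ and let $T\to\infty$, then $\varepsilon\to0$, then $\delta\to0$. Since $\pi$ is the only stationary law of $G^*$, we get, uniformly over admissible policies,
$$\limsup_{T\to\infty}\max_s|T_s/T-\pi_s|\to0\quad\text{as }\varepsilon\to0.\tag{14}$$
The same holds for policies whose cycle lengths are bounded independently of $\varepsilon$, since then $T'=0$.

*Step 3: converse.* Fix $\lambda,\xi>0$. We claim that, for small $\varepsilon$, every cycle satisfies
$$1+\lambda\varepsilon^{-m}D\ge L\,[\varphi(\lambda w_s)-\xi].$$
Choose $\Lambda\ge\max(\Lambda_0,1/(\lambda c))$, with $c$ from (13). For $L\le\Lambda$, the claim follows from (11). For $L>\Lambda$ and $w_s=0$, it follows from $D\ge0$ and $\varphi(0)=0$. For $L>\Lambda$ and $w_s>0$, (13) gives $\lambda\varepsilon^{-m}D\ge L$, while $\varphi\le1$ because $g(1)\le0$.

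Summing over cycles yields
$$K+o(T)\ge\sum_sT_s\varphi(\lambda w_s)-\xi T.$$
Together with (14), this proves $\liminf_{\varepsilon\to0}r^*(\varepsilon)\ge r_0$.

*Step 4: achievability.* Fix an integer $\Lambda\ge L_0$. Minimize $\sum y_{s,L}$ over $y_{s,L}\ge0$, $1\le L\le\Lambda$, subject to
$$\sum_LL\,y_{s,L}=\pi_s\ \text{ for all }s,\qquad\sum_{s,L}w_sg(L)\,y_{s,L}\le0.$$
Using only $L=m$ satisfies the last constraint strictly, because $g(m)=-\alpha$. By linear programming duality, the optimal value is the expression in (9), with the infimum in $\varphi$ restricted to $L\le\Lambda$. Since $g(L)/L$ is nondecreasing for $L\ge L_0$, this restriction raises $\varphi$ by at most $1/\Lambda$. Mixing an optimizer with the strictly feasible point gives a strictly feasible $y$ with $\sum y_{s,L}\le r_0+2/\Lambda$.

After probing $s$, draw the next cycle length with probability proportional to $y_{s,L}$. The probed states form a finite irreducible chain, so long-run averages exist. By (14), the number of $(s,L)$-cycles per step tends to $y_{s,L}$ as $\varepsilon\to0$. By (11), the deficit per step is then negative for small $\varepsilon$. The policy is thus admissible, and its MQE converges almost surely to a value below $\alpha$. Letting $\Lambda\to\infty$ proves (9).

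*Step 5: the bounds (10).* The function $\varphi$ is concave with $\varphi(0)=0$. Hence $\varphi(xw_s/\max w)\ge(w_s/\max w)\varphi(x)$, which gives the lower bound on $r_0$. The upper bound is immediate.

Put $\ell=\lfloor L_0\rfloor\ge m$. Since $g(\ell)\le0$, we have $\psi\le1/\ell$. Monotonicity of $\binom Lm$ gives $g(L)\ge b(L-L_0)$ for all $L$, where $b=\frac{1-\alpha}{m+1}\binom\ell m$. Thus $\varphi(1/(bL_0))\ge1/L_0$. ∎

For $m=1$, the quantity minimized in $\varphi(x)$ is $1/L+x(1-\alpha)L/2-x(1+\alpha)/2$. Up to rounding, optimal intervals are therefore proportional to $w_s^{-1/2}$, as in the square-root rule for broadcast schedules [12]. A common threshold on $q(k)\approx\varepsilon w_sk$ would instead make them proportional to $w_s^{-1}$.

## 5. Comparison with OCSP

**Policy.** OCSP uses rule (1) and computes the outage probability $\hat O_t$ under its belief. It probes if $\hat O_t\ge\mu_t$, and otherwise explores with probability $\rho$. The threshold $\mu_t$ moves only when a probe detects an outage. It then rises by $u=\eta\alpha$ if $\hat O_t\ge\mu_t$, and falls by $v=\eta(1-\rho-\alpha)/\rho$ otherwise.

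**Proposition 5 (Lock-in).** *Assume (A1), unique optimal actions, an exact belief, and $m\ge2$. Fix $\eta>0$, $\rho\in(0,1-\alpha)$ and $\mu_1\in[0,1]$. For all sufficiently small $\varepsilon$, OCSP almost surely probes at every step from some time on.*

*Proof.* If $\mu\le0$ at the start of a cycle, OCSP probes at age one. No outage is possible at that age, so the threshold never moves again. It suffices to show that $\mu\le0$ is reached.

We always have $\mu\le1+u$. Put $\theta=n\varepsilon$, so that $q(k)\le\theta$ for $k\le n$. For fixed small $\varepsilon$, each of the following moves has probability bounded away from zero in a cycle.

- If $\mu>\theta$, an exploratory probe at age $m_s$ detects an outage, and $\mu$ falls by $v$.
- If $0<\mu\le\theta$, then (12) shows that $q(k)$ reaches $\mu$ by age $\delta_0/\varepsilon$. No exploration occurs before then, an outage is detected, and $\mu$ rises by $u$. Only finitely many positive values of $q(k)$ are involved, so the probability bound is uniform.

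A bounded number of falls brings $\mu$ to at most $\theta$. If $u$ is an integer multiple of $v$, then $\mu$ stays in $\mu_1+v\mathbb Z$. This set misses $(0,\theta]$ for small $\varepsilon$, so $\mu\le0$.

Otherwise write $u=jv+b$, with $j$ a nonnegative integer and $0<b<v$, and take $\theta<\min(b,v-b)$. From $\mu\in(0,\theta]$, one rise and $j+1$ falls lead to $\mu+b-v<0$, and each of these falls starts above $\theta$.

From any history, lock-in therefore occurs within a bounded number of cycles with probability bounded away from zero. Exploration produces infinitely many cycles, so lock-in occurs almost surely. ∎

**A slow ring.** Take the utility from the proof of Proposition 2, and let the state advance around $\mathbb Z_n$ with probability $\varepsilon$ per step. Here $m=n-1$ and $w_s=1$. When $n/(1-\alpha)$ is an integer, $r_0$ equals the floor (3). The floor is thus also sharp for slow systems with exact beliefs. For $n\ge3$ and small $\varepsilon$, OCSP has rate one, which exceeds $r_0$ by the factor $(n-1+\alpha)/(1-\alpha)$.

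**Reported experiments.** In Fig. 3 of [1], the three predictors form a cluster at each value of $\alpha$. The table compares the marked cluster centers with $\psi$ for $m=1$, the margin of a system with full-support transitions.

| Target $\alpha$ | 0.2 | 0.3 | 0.4 | 0.5 |
|---|---|---|---|---|
| Independent random probing, $1-\alpha$ | 0.80 | 0.70 | 0.60 | 0.50 |
| Cluster center in [1] | 0.74 | 0.58 | 0.46 | 0.36 |
| $\psi$ for $m=1$ | 0.75 | 0.57 | 0.44 | 0.33 |

The MDP in [1] is not slow, so Proposition 4 does not imply this agreement. No parameter is fitted, however, which suggests that the reported rates are set mainly by $\alpha$.

## 6. Conclusions

MQE control has a probing cost that slow dynamics and accurate prediction do not remove. We bounded this cost at any speed and determined it exactly in the slow limit. The policies that attain the limit use the model, and we have not given them a distribution-free guarantee. It also remains open whether Proposition 3 extends to discrete-time sources that are not sampled from continuous time.

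## References

[1] P. Talli, P. Popovski, and O. Simeone, "Risk-aware online conformal state probing," arXiv:2609.25889, 2026.

[2] I. Gibbs and E. Candès, "Adaptive conformal inference under distribution shift," in *NeurIPS*, 2021.

[3] S. Kiyani, S. Noorani, G. Pappas, and H. Hassani, "Strategic decision support for AI agents," arXiv:2606.12587, 2026.

[4] J. Skalse, E. Pona, O. Simeone, and N. Paoletti, "Online conformal prediction beyond feedback," arXiv:2608.07139, 2026.

[5] Y. Gui, R. F. Barber, and C. Ma, "The cost of enforcing long-run coverage: a phase transition in online conformal prediction," arXiv:2611.21542, 2026.

[6] K. Saurav, N. B. Shroff, and Y. Liang, "Monitoring state transitions in Markovian systems with sampling cost," arXiv:2510.22327, 2025.

[7] M. Zanni, M. Assaad, and T. Soleymani, "Age of incorrect information for pull-based state estimation of general Markov sources," arXiv:2608.13248, 2026.

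[8] I. Cosandal, S. Ulukus, and N. Akar, "Minimizing age of incorrect information in pull-based remote estimation of a Markov source," arXiv:2610.22265, 2026.

[9] C. A. O'Cinneide, "Phase-type distributions: open problems and a few properties," *Stochastic Models*, vol. 15, 1999.

[10] R. Yao, "A proof of the steepest increase conjecture of a phase-type density," *Stochastic Models*, vol. 18, 2002.

[11] J. Norris, Y. Peres, and A. Zhai, "Surprise probabilities in Markov chains," arXiv:1408.0822, 2014.

[12] M. H. Ammar and J. W. Wong, "The design of teletext broadcast cycles," *Performance Evaluation*, vol. 5, 1985.
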